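\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\NN}{\mathcal N}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\Om}{\Omega}
\newcommand{\Os}{{\Omega^\star}}
\newcommand{\tu}{\widetilde u}

\title{Singular shapes and locking in shape optimization\\ with a non-smooth PDE constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a tracking-type design problem governed by $-\Delta y+\beta(y)=f$ on an unknown planar domain, where $\beta$ is monotone but not differentiable. We ask at which shapes the non-smoothness has any effect. Such shapes are rare. Under a sign condition on $f$, the state is shape differentiable at all but countably many domains, and for arbitrary $f$ the exceptional domains produce only countably many observations. Nevertheless, an exceptional domain can be \emph{locked}, that is, globally optimal for every desired state in an open subset of $L^2$. If $\beta$ is semiconvex or semiconcave near each kink, we prove that locking occurs for some $f$ if and only if $z(\beta'_+(z)-\beta'_-(z))>0$ for some $z\in\R$. In that case, every admissible domain that compactly contains the observation set can be locked. It follows that optimal shapes need not satisfy the sign condition of strong stationarity.
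\end{abstract}

\section{Introduction}

We consider the optimal design problem
\begin{equation}\tag{$P_\Om$}\label{P}
\left.
\begin{aligned}
\min_{\Om\in\OO}\quad & J(\Om):=\int_E(y_\Om-y_d)^2\,dx+\alpha|\Om|,\\
\text{s.t.}\quad & -\Delta y_\Om+\beta(y_\Om)=f\ \text{ in }\Om,\qquad y_\Om=0\ \text{ on }\partial\Om .
\end{aligned}\quad\right\}
\end{equation}
The set $\OO$ of admissible shapes consists of all $C^2$ domains $\Om$ with $E\subset\Om\Subset D$, where $D\subset\R^2$ is the holdall domain and $E$ is the observation set. Admissible shapes may have any finite number of holes. The data are $f\in L^2(D)$, $y_d\in L^2(E)$ and $\alpha>0$. The function $\beta$ is monotone, locally Lipschitz continuous and directionally differentiable, and $\NN$ denotes the set of its kinks.

Betz \cite{B3} derived an optimality system for \eqref{P} in which $\beta'(y_\Om)$ is replaced by a selection of the Clarke subdifferential. There is a real choice in this selection only if the \emph{plateau}
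\[
A_\Om:=\{x\in\Om: y_\Om(x)\in\NN\}
\]
has positive measure. We then call $\Om$ \emph{singular}. The right-hand side $f$ is fixed and only the domain varies, so the optimizer cannot create a plateau at will. This leads to our question: \emph{how many singular shapes are there, and can a singular optimal shape be avoided by a small change of the desired state?}

The answer to the first part is that there are very few. Under a sign condition on $f$ there are at most countably many singular shapes, and the areas of all their plateaus add up to at most $2|D|$. For arbitrary $f$, singular shapes produce at most countably many observations $y_\Om|_E$ (Theorem \ref{thm:count}).

The answer to the second part is nevertheless negative. We call a shape $\Os\supset\bar E$ \emph{locked} if it solves \eqref{P} for all $y_d$ in a non-empty open subset of $L^2(E)$. Locked shapes turn out to be singular. Our main result, Theorem \ref{thm:main}, concerns functions $\beta$ that are semiconvex or semiconcave near each kink. It states that locking occurs for some $f$ if and only if
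\begin{equation}\label{kink}
z\,\big(\beta'_+(z)-\beta'_-(z)\big)>0\qquad\text{for some }z\in\R .
\end{equation}
If \eqref{kink} holds, then \emph{every} admissible $\Os\supset\bar E$ is locked for a suitable $f$, and it is the only global minimizer. For example, every such shape can be locked when $\beta(y)=\max(0,y-1)$. None can be locked when $\beta(y)=\max(0,y)$, when $\beta(y)=\max(0,y+1)$, or when $\beta$ is differentiable.

The closest earlier work is that of Betz. A fixed-domain approximation of \eqref{P} is constructed in \cite{B1}, strong stationarity for the approximating problems is proved in \cite{B2}, and the limit is taken in \cite{B3}. The later paper \cite{B4} computes the directional shape derivative of the state and obtains a primal optimality condition. Shape derivatives for non-smooth reaction terms and for variational inequalities are also studied in \cite{GC,HS}. For distributed control of $-\Delta y+\max(0,y)=u$, Christof, Clason, Meyer and Walther \cite[Cor.\,2.3]{CCMW} showed that differentiability fails exactly when the plateau has positive measure. In their setting every state is attainable, so there are uncountably many exceptional controls. General theorems of Rademacher type, such as Mignot's \cite{Mi}, provide a dense set of points of differentiability, but not a countable exceptional set. We know of no earlier result on the countability of singular shapes or on locking in \eqref{P}.

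Several of our tools have well-known origins. The persistence of sharp minima under perturbations is classical \cite{BF,Po}; the difficulty here is to decide when \eqref{P} has such a minimum. Variations by fine perforation come from \cite{BD,CM,DM}. Our proof of global optimality is a calibration argument in the spirit of \cite{ABD}. It uses a test function of Picone type to bound $J$ from below by a weighted Alt--Caffarelli functional \cite{AC}. For linear state equations, the link between integral shape functionals and the one-phase problem is developed in \cite{BMMTV}.

Section \ref{sec:pre} contains the assumptions and three auxiliary lemmas. Section \ref{sec:count} counts the singular shapes. In section \ref{sec:nec} we show that the plateau of a locked shape separates $E$ from the boundary and involves a kink as in \eqref{kink}. Section \ref{sec:con}, which is the main technical part, constructs locked shapes. Section \ref{sec:main} combines these results and applies them to strong stationarity.

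\section{Standing assumptions and preliminary results}\label{sec:pre}

The following is assumed throughout.

\begin{assumption}\label{ass}
The domain $D\subset\R^2$ is bounded and of class $C^{1,1}$, and $E\Subset D$ is a non-empty subdomain with $|\partial E|=0$. The function $\beta:\R\to\R$ is non-decreasing and locally Lipschitz continuous, and it has one-sided derivatives $\beta'_\pm$ at every point.
\end{assumption}

We write $[\beta']:=\beta'_+-\beta'_-$, so that $\NN=\{[\beta']\ne0\}$. The directional derivative of $\beta$ is
\begin{equation}\label{dirder}
\beta'(s;t)=\tfrac12\big(\beta'_+(s)+\beta'_-(s)\big)\,t+\tfrac12[\beta'](s)\,|t| .
\end{equation}
We set $\OO_0:=\{\Om\in\OO:\bar E\subset\Om\}$ and denote outer normals by $\nu$. Functions in $H_0^1$ of a subdomain are extended by zero, and $\chi_A$ is the indicator function of $A$. Standard elliptic estimates and maximum principles \cite{GT} are used freely.

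For $\Om\in\OO$ and $0\le\mu\in L^\infty(D)$, let $y_{\Om,\mu}\in H^1_0(\Om)\cap H^2(\Om)$ solve $-\Delta y+\beta(y)+\mu y=f$ in $\Om$. Thus $y_\Om=y_{\Om,0}$. These functions are continuous on $\bar D$, and
\begin{equation}\label{apriori}
\|y_{\Om,\mu}\|_{H_0^1(D)}+\|y_{\Om,\mu}\|_{L^\infty(D)}\le C(D)\,\|f-\beta(0)\|_{L^2(D)} .
\end{equation}

\begin{definition}[Locked shape]
Let $f$ and $\alpha>0$ be fixed. A shape $\Os\in\OO_0$ is \emph{locked} if the set of all $y_d$ for which $\Os$ is a global minimizer of \eqref{P} has non-empty interior in $L^2(E)$.
\end{definition}

The restriction to $\OO_0$, also made in \cite[Assumption 3.4]{B3}, excludes shapes that are held in place by the constraint $E\subset\Om$. Replacing $y_d$ by $y_d+h$ changes $J(\Om)-J(\Os)$ by $-2\int_Eh(y_\Om-y_\Os)$. Hence $\Os$ is optimal for all desired states in the closed ball of radius $r$ around $y_d$ if and only if
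\begin{equation}\label{sharp}
J(\Om)-J(\Os)\ge 2r\,\|y_\Om-y_\Os\|_{L^2(E)}\qquad\forall\,\Om\in\OO .
\end{equation}

\begin{lemma}[Unique continuation, \cite{dFG,JK}]\label{lem:uc}
Let $\omega\subset\R^2$ be a domain and let $v\in H^2_{\rm loc}(\omega)$ satisfy $|\Delta v|\le C|v|$ a.e. If $v$ vanishes on a set of positive measure, then $v\equiv0$.
\end{lemma}

\begin{lemma}[Perforation]\label{lem:perf}
Let $\Om\in\OO_0$, and let $0\le\mu\in L^\infty(D)$ have compact support in $\Om\setminus\bar E$. Then there are $\Om_j\in\OO$ with $\Om_j\subset\Om$ and $y_{\Om_j}\to y_{\Om,\mu}$ in $L^2(D)$.
\end{lemma}

\begin{proof}
Take a square grid of mesh size $1/j$. For each square $Q$ with $\int_Q\mu>0$, remove from $\Om$ the closed concentric disc whose capacity relative to the inscribed disc of $Q$ equals $\int_Q\mu$. For large $j$ the remaining set $\Om_j$ belongs to $\OO$. Dal Maso and Malusa \cite{DM} proved that, for each $F\in H^{-1}(\Om)$, the solutions of $-\Delta v_j=F$ in $H_0^1(\Om_j)$ converge in $L^2(\Om)$ to the solution of $-\Delta v+\mu v=F$ in $H^1_0(\Om)$.

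By \eqref{apriori}, $\{y_{\Om_j}\}$ is precompact in $L^2(D)$. If a subsequence converges to $y$, then $f-\beta(y_{\Om_j})\to f-\beta(y)$ in $L^2(D)$. The quoted result with $F=f-\beta(y)$ gives $y=y_{\Om,\mu}$.
\end{proof}

Fix $\Om\in\OO_0$ and put $Y:=y_\Om$. For $b\in H^{1/2}(\partial\Om)$ and $\sigma\in L^2(\Om)$, let $y'[b,\sigma]\in H^1(\Om)$ be the unique solution of
\[
-\Delta y'+\beta'(Y;y')=\sigma\ \text{ in }\Om,\qquad y'=b\ \text{ on }\partial\Om .
\]
The difference of two such solutions solves a linear equation with a non-negative, uniformly bounded potential. By duality and $H^2$ regularity,
\begin{equation}\label{lip}
\|y'[b_1,\sigma_1]-y'[b_2,\sigma_2]\|_{L^2(\Om)}\le C\big(\|b_1-b_2\|_{L^2(\partial\Om)}+\|\sigma_1-\sigma_2\|_{L^1(\Om)}\big).
\end{equation}
We use this to extend $y'[\cdot,\cdot]$ to $L^2(\partial\Om)\times L^1(\Om)$. For $\mu=0$ and $f\in L^p(D)$, $p>2$, the next formula corresponds to the one in \cite{B4}.

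\begin{lemma}[Directional derivative]\label{lem:der}
Let $V\in C_c^\infty(D\setminus\bar E;\R^2)$, $T_t:=\mathrm{id}+tV$ and $\Om_t:=T_t(\Om)$. Let $\mu$ be as in Lemma \ref{lem:perf} and $y_t:=y_{\Om_t,t\mu}$. Then
\[
\frac{y_t-Y}{t}\to y'[-(V\cdot\nu)\,\partial_\nu Y,\,-\mu Y]\quad\text{in }L^2_{\rm loc}(\Om)\quad\text{as }t\searrow0 .
\]
\end{lemma}

\begin{proof}
Let $\widetilde Y\in H^2(\R^2)$ extend $Y|_\Om$. Put $u_t:=(y_t-\widetilde Y)/t$ and $b_t:=(\widetilde Y\circ T_t^{-1}-\widetilde Y)/t$. Then $b_t\to-V\cdot\nabla\widetilde Y$ in $H^1(D)$, see \cite[Ch.\,5]{HP}, and $v_t:=(u_t-b_t)|_{\Om_t}\in H_0^1(\Om_t)$. In $\Om_t$ we have
\[
-\Delta u_t+\frac{\beta(\widetilde Y+tu_t)-\beta(\widetilde Y)}{t}=-\mu y_t+\frac et,\qquad e:=f+\Delta\widetilde Y-\beta(\widetilde Y).
\]
The second term is $u_t$ times a non-negative, uniformly bounded function. The function $e\in L^2(D)$ vanishes in $\Om$. For $\phi\in H_0^1(\Om_t)$ we have
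\[
\|\phi\|_{L^2(\Om_t\setminus\Om)}\le\|\phi-\phi\circ T_t\|_{L^2(D)}\le Ct\|\nabla\phi\|_{L^2(D)} .
\]
Testing with $v_t$ therefore shows that $v_t$ is bounded in $H_0^1(D)$. Every weak limit vanishes outside $\Om$ and so lies in $H^1_0(\Om)$. We pass to the limit with test functions in $C_c^\infty(\Om)$, using Rellich's theorem and dominated convergence. The limit equation has a unique solution, and the claim follows.
\end{proof}

\section{Countability of the singular shapes}\label{sec:count}

We say that the state is \emph{shape differentiable} at $\Om\in\OO_0$ if the limit in Lemma \ref{lem:der}, with $\mu=0$, is linear in $V$. The following is the counterpart of \cite[Cor.\,2.3]{CCMW}.

\begin{proposition}\label{prop:diff}
If $\Om\in\OO_0$ is not singular, the state is shape differentiable at $\Om$. The converse holds whenever $\partial_\nu y_\Om\not\equiv0$.
\end{proposition}

\begin{proof}
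The first claim follows from \eqref{dirder}. For the second, choose $V$ with $b:=-(V\cdot\nu)\partial_\nu y_\Om\not\equiv0$. If $y'[-b,0]=-y'[b,0]$, adding the two equations gives $y'[b,0]=0$ a.e.\ in $A_\Om$. Since $y'[b,0]\not\equiv0$, Lemma \ref{lem:uc} yields $|A_\Om|=0$.
\end{proof}

\begin{theorem}[Countability]\label{thm:count}
Let $f\in L^2(D)$.
\begin{itemize}
\item[(i)] The set $\{y_\Om|_E:\Om\in\OO\text{ is singular}\}$ is at most countable.
\item[(ii)] There are at most countably many singular $\Om\in\OO$ for which $Z_\Om:=\{x\in\Om:y_\Om(x)=0\}$ is compact.
\item[(iii)] Suppose that $f-\beta(0)$ does not change sign in $D$ and does not vanish identically in $E$. Then
\[
\sum_{\Om\in\OO}|A_\Om|\le2|D| .
\]
In particular, the state is shape differentiable at all but countably many $\Om\in\OO_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(I) \textit{Overlapping plateaus.} The gradient of a Sobolev function vanishes a.e.\ on the preimage of a null set \cite[Thm.\,6.19]{LL}. As $|\NN|=0$, we get $\nabla y_\Om=0$ and then $\Delta y_\Om=0$ a.e.\ in $A_\Om$. Thus $\beta(y_\Om)=f$ a.e.\ in $A_\Om$.

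Let $\NN_2$ consist of the kinks that are right endpoints of non-trivial intervals on which $\beta$ is constant, and let $\NN_1:=\NN\setminus\NN_2$. By monotonicity, $\beta$ is injective on each $\NN_i$. Put $A^i_\Om:=\{x\in\Om:y_\Om(x)\in\NN_i\}$. For any two shapes, it follows that $y_{\Om_1}=y_{\Om_2}$ a.e.\ in $A^i_{\Om_1}\cap A^i_{\Om_2}$. Moreover, $v:=y_{\Om_1}-y_{\Om_2}$ satisfies $|\Delta v|\le C|v|$ in $\Om_1\cap\Om_2$. For each component $\omega$ of $\Om_1\cap\Om_2$, Lemma \ref{lem:uc} gives
\begin{equation}\label{c1}
|A^i_{\Om_1}\cap A^i_{\Om_2}\cap\omega|>0\quad\Longrightarrow\quad y_{\Om_1}=y_{\Om_2}\text{ in }\omega .
\end{equation}
We also have
\begin{equation}\label{c2}
y_{\Om_1}=y_{\Om_2}\text{ in }\omega\ \text{ and }\ Z_{\Om_1}\cup Z_{\Om_2}\subset\omega\quad\Longrightarrow\quad\Om_1=\Om_2 .
\end{equation}
Indeed, a point $x\in\partial\omega\cap\Om_1$ would lie on $\partial\Om_2$. Then $y_{\Om_1}(x)=y_{\Om_2}(x)=0$, so $x\in\omega$, which is impossible. As $\Om_1$ is connected, $\omega=\Om_1$. In the same way, $\omega=\Om_2$.

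(II) \textit{Counting.} Let $\mathcal W$ be the countable family of all connected finite unions of open discs with rational centres and radii. For every singular $\Om$ there are $W\in\mathcal W$ and $i\in\{1,2\}$ with
\begin{equation}\label{c3}
W\subset\Om,\qquad W\cap E\neq\emptyset,\qquad|A^i_\Om\cap W|>0 .
\end{equation}
Fix $(W,i)$. If $\Om_1$ and $\Om_2$ satisfy \eqref{c3}, then $W\cup E$ lies in one component of $\Om_1\cap\Om_2$. By \eqref{c1}, either their states agree in $E$, or the sets $A^i_{\Om_k}\cap W$, $k=1,2$, are disjoint up to a null set. A family of essentially disjoint subsets of $W$ of positive measure is countable. This proves (i).

For (ii), we require in addition that $Z_\Om\subset W$ and use \eqref{c2}. In case (iii), the strong maximum principle gives $Z_\Om=\emptyset$ for all $\Om$. By \eqref{c1} and \eqref{c2}, the sets $A_\Om^i$, $\Om\in\OO$, are then essentially disjoint for each $i$. This gives the inequality, and Proposition \ref{prop:diff} gives the last claim.
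\end{proof}

\begin{remark}
There can be infinitely many shapes in (ii). Let $D=B_2(0)$, $E=B_{1/4}(0)$ and $\beta(s)=\max(0,s-1)$. Take a smooth non-decreasing $\theta:[0,1]\to[0,\frac12]$ that vanishes on $[0,\frac12]$ and equals distinct constants $a_k$ on non-trivial intervals $I_k$, $k\in\mathbb N$. Set $f=-\Delta(\theta(|x|))$ for $|x|<1$ and $f=M$ elsewhere.

Let $y_k(r)$ solve the radial equation with $y_k(0)=1-a_k$ and $y_k'(0)=0$. Then $y_k=1-a_k+\theta$ up to the right endpoint of $I_k$, so $y_k=1$ on $I_k$. On $[0,1]$ we have $y_k\ge\frac12$ and $y_k,y_k'\le C_1$, with $C_1$ independent of $k$ and $M$. If $M\ge4C_1$, integration gives $ry_k'\le C_1-M(r^2-1)/4$ on $[1,2]$. For large $M$, each $y_k$ thus has a first zero $R_k\in(1,2)$. The discs $B_{R_k}(0)$ are singular, and they are distinct because their states are.
\end{remark}

\section{Necessary conditions for locking}\label{sec:nec}

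In this section $\Os\in\OO_0$, $\Gamma:=\partial\Os$ and $Y:=y_\Os$.

\begin{lemma}\label{lem:zero}
If $\Os$ solves \eqref{P}, then $Y\ne0$ a.e.\ in $\Os\setminus\bar E$.
\end{lemma}

\begin{proof}
Suppose that $Z:=Z_\Os\setminus\bar E$ has positive measure. Both $\nabla Y$ and $\nabla^2Y$ vanish a.e.\ in $Z$. Hence $Z$ has a density point $x_0\in Z$ such that $\|\nabla^2Y\|_{L^2(B_\rho)}=o(\rho)$, where $B_\rho:=B_\rho(x_0)$. Poincar\'e's inequality, applied to $\nabla Y$ and $Y$, and Sobolev's embedding give $\max_{\bar B_\rho}|Y|=o(\rho^2)$. By the maximum principle, removing $\bar B_\rho$ from $\Os$ changes the state by $o(\rho^2)$ uniformly. So $J$ changes by $-\alpha\pi\rho^2+o(\rho^2)$, which contradicts optimality.
\end{proof}

The idea of the next proof is that, to first order, perforation can cancel the effect of any kink outside $E$ that violates \eqref{kink}.

\begin{proposition}\label{prop:nec}
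Let $\Os$ be locked. Then the set
\[
A^+:=\{x\in\Os\setminus\bar E:\ Y(x)\,[\beta'](Y(x))>0\}
\]
has positive measure. In particular, $\Os$ is singular and \eqref{kink} holds. Moreover, every path from $E$ to $\Gamma$ meets the closure of $A':=A^+\cup(A_\Os\cap E)$.
\end{proposition}

\begin{proof}
(I) \textit{A first order inequality.} Choose $y_d$ and $r>0$ with \eqref{sharp}, and put $g:=2(Y-y_d)$. Let $\Om_t$ and $y_t$ be as in Lemma \ref{lem:der}, with $\Om=\Os$. Perforation does not increase the area, so \eqref{sharp} and Lemma \ref{lem:perf} imply
\[
\|y_t-Y\|_{L^2(E)}^2+\int_Eg\,(y_t-Y)+\alpha(|\Om_t|-|\Os|)\ge2r\|y_t-Y\|_{L^2(E)} .
\]
We divide by $t$ and let $t\searrow0$. With $v=V\cdot\nu$ and $\sigma=-\mu Y$, this gives
\begin{equation}\label{first}
\int_Eg\,y'[-v\,\partial_\nu Y,\sigma]+\alpha\int_\Gamma v\ge2r\,\|y'[-v\,\partial_\nu Y,\sigma]\|_{L^2(E)} .
\end{equation}
Note that $\partial_\nu Y\in H^{1/2}(\Gamma)\subset L^4(\Gamma)$. By \eqref{lip}, Lemma \ref{lem:zero} and density, \eqref{first} holds for all $v\in L^4(\Gamma)$ and all $\sigma\in L^1(\Os)$ with
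\begin{equation}\label{sigma}
\sigma=0\ \text{ a.e.\ in }E,\qquad\sigma Y\le0\ \text{ a.e.\ in }\Os .
\end{equation}
The choice $v=-\chi_{\{\partial_\nu Y=0\}}$, $\sigma=0$ shows that $\partial_\nu Y\neq0$ a.e.\ on $\Gamma$. Hence the functions $v\,\partial_\nu Y$ are dense in $L^2(\Gamma)$. Adding \eqref{first} for $v$ and $-v$, we find
\begin{equation}\label{sym}
\int_Eg\,\big(y'[b,\sigma]+y'[-b,\sigma]\big)\ge2r\,\|y'[b,\sigma]\|_{L^2(E)}\qquad\forall\,b\in L^2(\Gamma).
\end{equation}

(II) \textit{Reduction to a linear equation.} By \eqref{dirder}, $\beta'(Y;t)=\zeta t+\kappa|t|$ with bounded functions $\zeta\ge0$ and $\kappa=\frac12[\beta'](Y)$. Let
\[
\mathcal H:=\{h\in H^1(\Os):-\Delta h+\zeta h=0\}.
\]
For $h\in\mathcal H$ with trace $b$ we have $\pm h=y'[\pm b,\kappa|h|]$. The function $\sigma:=\kappa|h|\chi_{\Os\setminus A'}$ satisfies \eqref{sigma}, and \eqref{lip} gives $\|y'[\pm b,\sigma]\mp h\|_{L^2(\Os)}\le C\|h\|_{L^1(A')}$. Inserting this in \eqref{sym} yields
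\begin{equation}\label{obs}
\|h\|_{L^2(E)}\le C\|h\|_{L^1(A')}\qquad\forall\,h\in\mathcal H .
\end{equation}

(III) \textit{The set $A^+$ is not null.} Otherwise $\|h\|_{L^2(E)}\le C\|h\|_{L^1(E)}$ on $\mathcal H$. If $K\subset E$ is compact and $|E\setminus K|$ is small, H\"older's inequality improves this to $\|h\|_{L^2(E)}\le 2C\|h\|_{L^1(K)}$. By interior estimates, the unit ball of $\mathcal H|_E\subset L^2(E)$ is then precompact, so $\mathcal H|_E$ has finite dimension. But $\mathcal H$ has infinite dimension, and the restriction to $E$ is injective by Lemma \ref{lem:uc}.

(IV) \textit{Separation.} Suppose a path from $E$ to $\Gamma$ avoids $\overline{A'}$. Then some component $\omega$ of $\Os\setminus\overline{A'}$ meets $E$ and contains $\Os\cap B'$ for a small disc $B'$ centred on $\Gamma$. Take a disc $B\Subset\omega\cap E$. By \eqref{obs} and the Hahn--Banach theorem, there is $\xi\in L^\infty(\Os)$, vanishing outside $A'$, with $\int_Bh=\int_\Os\xi h$ for all $h\in\mathcal H$.

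Let $p\in H^2(\Os)\cap H_0^1(\Os)$ solve $-\Delta p+\zeta p=\chi_B-\xi$. Green's formula gives $\partial_\nu p=0$ on $\Gamma$, so the extension of $p$ by zero is of class $H^2$. By Lemma \ref{lem:uc}, it vanishes in the domain $(\omega\cup B')\setminus\bar B$. Thus $-\Delta p+\zeta p=1$ in $B$ and $p=|\nabla p|=0$ on $\partial B$. This contradicts Hopf's lemma.
\end{proof}

\section{Construction of locked shapes}\label{sec:con}

We fix an arbitrary $\Os\in\OO_0$ and work under the following hypothesis.

\begin{assumption}\label{ass:z}
There are $z>0$, $\rho\in(0,1)$ and $C_0\ge0$ such that $[\beta'](z)>0$ and $s\mapsto\beta(s)+C_0s^2$ is convex on $[z-\rho,z+\rho]$.
\end{assumption}

We shall build a state that equals $z$ except in a boundary layer, and whose slope on the boundary is of the order of a small parameter $\eta$. Set
\[
\Gamma:=\partial\Os,\qquad D':=D\setminus\overline{\Os},\qquad d:=\operatorname{dist}(\cdot,\Gamma),\qquad\Sigma_t:=\Os\cap\{d<t\},\qquad\partial_d:=\nabla d\cdot\nabla .
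\]
Let $L$ be the Lipschitz constant of $\beta$ on $[-1,z+1]$ and let $\ZZ:=\{\zeta\in L^2(\Os):0\le\zeta\le L\}$. For $\zeta\in\ZZ$, define $q=q_\zeta$ and $\tau$ in $H^1_0(\Os)$ by
\begin{equation}\label{q}
-\Delta q+\zeta q=\chi_E,\qquad-\Delta\tau=1\qquad\text{in }\Os .
\end{equation}
Unless stated otherwise, the constants $c,C>0$ depend only on $D,E,\Os,\beta$ and $z$. In particular, they do not depend on $\zeta$, on $\eta$, or on the competing shape.

The functions $q$ and $\tau$ are uniformly bounded in $W^{2,16}(\Os)\subset C^{1,7/8}(\overline\Os)$, and $q_L\le q\le q_0$. By Hopf's lemma there is $\delta_0>0$, independent of $\zeta$, such that
\begin{equation}\label{hopf}
cd\le q,\tau\le Cd\ \text{ in }\Os,\qquad\partial_dq\ge c\ \text{ in }\Sigma_{\delta_0}.
\end{equation}
We take $\delta_0$ so small that the strip $\{d\le\delta_0\}$ lies in $D\setminus\bar E$ and $d$ is of class $C^2$ on each of its two closed halves. We put $\ell:=(1-d/\delta_0)^+$.

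\subsection{A weighted inequality for the area}

For a bounded function $0\le\varphi\in H_0^1(D)$ we write
\begin{equation}\label{not}
U:=\{\varphi>0\},\qquad w:=\varphi-q,\qquad S:=\int_\Os w^2+(d+\chi_U)|\nabla w|^2 .
\end{equation}
Almost everywhere in $\Os\setminus U$ we have $w=-q$ and $\nabla w=-\nabla q$. There, \eqref{hopf} gives $w^2+d|\nabla w|^2\ge cd$ and $|w||\nabla w|\le Cd$. Together with the embedding $W^{1,1}\subset L^2$, this implies
\begin{equation}\label{S}
\int_{\Os\setminus U}d+\|w^2\|_{W^{1,1}(\Os)}+\|w^2\|_{L^2(\Os)}\le CS .
\end{equation}

\begin{lemma}\label{lem:weight}
For each $\zeta\in\ZZ$ there is a weight $n=n_\zeta\in W^{1,6}(D)$ with the following properties.
\begin{itemize}
\item[(i)] We have $c\le n\le C$ and $|\nabla n|\le Cd^{-1/8}$ in $D$, $n|\nabla q|^2=1$ on $\Gamma$, and $\|nq\|_{W^{2,6}(\Sigma_{\delta_0})}\le C$.
\item[(ii)] If $\zeta_j\rightharpoonup\zeta$ in $\ZZ$, then $n_{\zeta_j}q_{\zeta_j}\to n_\zeta q_\zeta$ uniformly.
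\item[(iii)] For each $M>0$ there is $C_M$, independent of $\zeta$, such that every $\varphi\in H_0^1(D)$ with $0\le\varphi\le M$ satisfies
\[
Q:=\int_D\nabla(nw)\cdot\nabla w-2\int_\Gamma\sqrt n\,\varphi\ \ge\ |\Os\setminus U|-\int_{U\cap D'}\ell+cS-C_M\int_{D'}d^{-1/4}\varphi .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(I) \textit{Definition of the weight.} Let $n_0$ be the Whitney extension of $|\nabla q|^{-2}|_\Gamma$, see \cite[Ch.\,VI, \S2.2]{St}. This extension is linear, and its values are convex combinations of the values on $\Gamma$. It satisfies
\[
c\le n_0\le C,\qquad\|n_0\|_{C^{0,7/8}(\bar D)}\le C,\qquad|\nabla^jn_0|\le Cd^{7/8-j}\quad(j=1,2).
\]
In $\Sigma_{\delta_0}$ we have $\nabla(n_0q)\cdot\nabla q\ge1-Cd^{7/8}$ and, by \eqref{hopf}, $\nabla(d^{7/8}q)\cdot\nabla q\ge cd^{7/8}$. So we can fix $\Lambda_1>0$, independent of $\zeta$, such that $n_1:=n_0+\Lambda_1d^{7/8}$ satisfies
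\begin{equation}\label{n1}
\nabla(n_1q)\cdot\nabla q\ge1\qquad\text{in }\Sigma_{\delta_0}.
\end{equation}
Set $n:=n_1+\Lambda\tau$ in $\Os$ and $n:=n_0$ in $D\setminus\Os$. The constant $\Lambda>0$ will be chosen independently of $\zeta$. In $\Sigma_{\delta_0}$ we have $|\nabla^2(nq)|\le C(|\nabla^2q|+|\nabla^2\tau|+d^{-1/8})$, and (i) follows. Weak convergence of $\zeta_j$ implies $q_{\zeta_j}\to q_\zeta$ in $C^1(\overline\Os)$, which gives (ii).

(II) \textit{The interior part.} There are $c_1,C>0$, independent of $\Lambda$, such that
\begin{equation}\label{pointwise}
\nabla(n_1w)\cdot\nabla w\ge\chi_{\Os\setminus U}+c_1\chi_U|\nabla w|^2-Cd^{-1/4}w^2\qquad\text{a.e.\ in }\Os .
\end{equation}
In $\Sigma_{\delta_0}\setminus U$ this follows from \eqref{n1}. Elsewhere we use
\[
\nabla(n_1w)\cdot\nabla w\ge\frac{n_1}2|\nabla w|^2-\frac{|\nabla n_1|^2}{2n_1}w^2
\]
and the fact that $1\le Cq^2=Cw^2$ in $\Os\setminus(U\cup\Sigma_{\delta_0})$.

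We have $d^{-1/4}\in L^3(\Os)$, and the embedding $W^{1,1}(\Os)\subset L^{3/2}(\Os)$ is compact. By Ehrling's lemma and \eqref{S}, the last term in \eqref{pointwise} satisfies
\[
C\int_\Os d^{-1/4}w^2\le\frac{c_1}2S+C_2\int_\Os w^2 .
\]
On the other hand, integration by parts gives
\[
\int_\Os\nabla(\tau w)\cdot\nabla w=\int_\Os\Big(\tau|\nabla w|^2+\frac12w^2\Big)-\frac12\int_\Gamma|\nabla\tau|\varphi^2 .
\]
Fix $\Lambda$ such that $\Lambda\tau\ge c_1d$ and $\Lambda/2\ge c_1+C_2$. With a constant $K$, we obtain
\begin{equation}\label{inner}
\int_\Os\nabla(nw)\cdot\nabla w\ge|\Os\setminus U|+\frac{c_1}2S-K\int_\Gamma n\varphi^2 .
\end{equation}

(III) \textit{The exterior part.} In $D'$ we have $w=\varphi$. With $\psi:=\sqrt n\,\varphi$,
\[
\nabla(n\varphi)\cdot\nabla\varphi=|\nabla\psi|^2-\frac{|\nabla n|^2}{4n^2}\psi^2\ge|\nabla\psi|^2-C_Md^{-1/4}\varphi .
\]
Let $F:=2\psi+K\psi^2$. The divergence theorem for $F\ell\nabla d$ in $D'$ gives $\int_\Gamma F\le\int_{D'}(\ell|\nabla F|+CF)$. Moreover,
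\[
\ell|\nabla F|=2\ell(1+K\psi)|\nabla\psi|\le|\nabla\psi|^2+\ell^2(1+K\psi)^2\chi_U\le|\nabla\psi|^2+\ell\chi_U+C_M\varphi .
\]
Since $d$ is bounded, it follows that
\[
\int_{D'}\nabla(nw)\cdot\nabla w\ge2\int_\Gamma\sqrt n\,\varphi+K\int_\Gamma n\varphi^2-\int_{U\cap D'}\ell-C_M\int_{D'}d^{-1/4}\varphi .
\]
Adding \eqref{inner} proves (iii).
\end{proof}

\subsection{The state and the right-hand side}

By Lemma \ref{lem:weight}(i), $nq$ is uniformly bounded in $C^{1,2/3}(\bar\Sigma_{\delta_0})$, and $\nabla(nq)=n\nabla q$ on $\Gamma$. We may therefore fix $\delta\in(0,\delta_0)$, independent of $\zeta$, with $\partial_d(nq)\ge c$ in $\Sigma:=\Sigma_\delta$. Let $P:=\Os\cap\{d>\delta\}$, and note that $\bar E\subset P$.

Let $H(t):=t^2(3\delta-2t)/\delta^3$ for $0\le t\le\delta$ and $H(t):=1$ for $t\ge\delta$. For $\eta\in(0,1)$ so small that $\eta nq\le z/2$ for all $\zeta\in\ZZ$, define
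\begin{equation}\label{Y}
Y=Y_\zeta:=z-(1-H(d))(z-\eta nq)\ \text{ in }\Os,\qquad Y:=0\ \text{ in }D\setminus\Os .
\end{equation}
Then $Y\in H_0^1(\Os)$ is uniformly bounded in $W^{2,6}(\Os)$, and
\begin{equation}\label{Yprop}
\eta nq\le Y\le z\ \text{ in }D,\qquad Y=z\ \text{ in }P,\qquad-\partial_\nu Y=\eta\sqrt n\ \text{ on }\Gamma .
\end{equation}
Furthermore,
\begin{equation}\label{dY}
\partial_dY=H'(d)(z-\eta nq)+\eta(1-H(d))\,\partial_d(nq)>0\qquad\text{in }\Sigma .
\end{equation}
Hence $\beta'(Y)$ is defined a.e.\ in $\Sigma$. We now choose $\zeta$ so that \eqref{q} becomes an adjoint equation for $Y$.

\begin{lemma}\label{lem:fix}
For each such $\eta$ there is $\zeta\in\ZZ$ with
\begin{equation}\label{fix}
\zeta=\beta'(Y_\zeta)\ \text{ a.e.\ in }\Sigma,\qquad\zeta=\tfrac12\big(\beta'_+(z)+\beta'_-(z)\big)\ \text{ in }P .
\end{equation}
\end{lemma}

\begin{proof}
The right-hand sides in \eqref{fix} define a map $\Theta:\ZZ\to\ZZ$. In the weak topology of $L^2(\Os)$, the convex set $\ZZ$ is compact and metrizable. Let $\zeta_j\rightharpoonup\zeta$. Lemma \ref{lem:weight}(ii) and the $W^{2,6}$ bound give $Y_{\zeta_j}\to Y_\zeta$ in $C^1(\overline\Os)$. Let $\xi$ be a weak cluster point of $\Theta(\zeta_j)$. Passing to the limit in $\Theta(\zeta_j)\nabla Y_{\zeta_j}=\nabla(\beta(Y_{\zeta_j}))$, we obtain $\xi\nabla Y_\zeta=\beta'(Y_\zeta)\nabla Y_\zeta$ in $\Sigma$. By \eqref{dY}, $\xi=\Theta(\zeta)$. So $\Theta$ is weakly continuous, and the Schauder--Tychonoff theorem applies.
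\end{proof}

From now on $\zeta$ is such a fixed point. We define
\begin{equation}\label{f}
f:=-\Delta Y+\beta(Y)\ \text{ in }\Os,\qquad f:=\beta(0)-d^{-1/4}\ \text{ in }D'.
\end{equation}
Then $f\in L^2(D)$ and $y_\Os=Y$.

Next we estimate the error made by linearizing $\beta$ at $Y$. Between $0$ and $z$, the function $\beta$ may have further kinks of either sign, so there is no pointwise quadratic bound. We use \eqref{dY} to integrate by parts instead.

\begin{lemma}\label{lem:rem}
For each $M>0$ there is $\eta_M>0$ with the following property. Let $\eta\le\eta_M$, and let $\varphi\in H_0^1(D)$ satisfy $0\le\varphi\le M$. With the notation \eqref{not}, put $\tu:=\eta nw$ and $R:=\beta(Y+\tu)-\beta(Y)-\zeta\tu$. Then
\[
\int_\Os qR\ge c\int_P|\tu|-C\eta^{3/2}S .
\]
\end{lemma}

\begin{proof}
Choose $\eta_M$ such that $|\tu|\le\rho/2$. Fix $0<\delta'<\delta''<\delta$ with $(1-H(\delta'))z\le\rho/2$. Let $\vartheta$ be a smooth function of $d$ with values in $[0,1]$, equal to $1$ for $d\le\delta'$ and to $0$ for $d\ge\delta''$.

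In $\Os\setminus\Sigma_{\delta'}$, both $Y$ and $Y+\tu$ lie in $[z-\rho,z+\rho]$. Assumption \ref{ass:z}, \eqref{dirder} and \eqref{fix} give $R\ge\frac12[\beta'](z)|\tu|\chi_P-C_0\tu^2$ there. Thus
\begin{equation}\label{r1}
\int_\Os(1-\vartheta)qR\ge c\int_P|\tu|-C\eta^2S .
\end{equation}

Let $\mathcal B$ be a primitive of $\beta$ and put $G:=\mathcal B(Y+\tu)-\mathcal B(Y)-\beta(Y)\tu\in H^1(\Sigma)$. Then $0\le G\le L\tu^2/2$, and \eqref{fix} gives
\[
\nabla G=R\,\nabla Y+\big(\beta(Y+\tu)-\beta(Y)\big)\nabla\tu\qquad\text{a.e.\ in }\Sigma .
\]
The field $X:=\vartheta q\,\nabla d/\partial_dY$ belongs to $H^1_0(\Sigma;\R^2)$ and satisfies $X\cdot\nabla Y=\vartheta q$. Therefore
\[
\int_\Sigma\vartheta qR=-\int_\Sigma G\operatorname{div}X-\int_\Sigma\big(\beta(Y+\tu)-\beta(Y)\big)X\cdot\nabla\tu .
\]
In $\Sigma_{\delta''}$, \eqref{dY} implies $\partial_dY\ge c(d+\eta)$ and $|\nabla\partial_dY|\le C(1+\eta|\nabla^2(nq)|)$. Since $q\le Cd$, we obtain
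\[
|X|\le C,\qquad|\operatorname{div}X|\le\frac C{d+\eta}+C|\nabla^2(nq)|,\qquad\|\operatorname{div}X\|_{L^2(\Sigma)}\le C\eta^{-1/2}.
\]
With \eqref{S} and $\|\nabla n\|_{L^2(D)}\le C$, this yields
\[
\Big|\int_\Sigma\vartheta qR\Big|\le C\eta^{3/2}\|w^2\|_{L^2(\Sigma)}+C\eta^2\int_\Sigma\big(|w||\nabla w|+|\nabla n|w^2\big)\le C\eta^{3/2}S .
\]
Together with \eqref{r1}, this proves the claim.
\end{proof}

\subsection{Comparison with an arbitrary shape}

\begin{proposition}\label{prop:cal}
Let $\eta>0$ be sufficiently small and let $f$ be given by \eqref{f}. Then there is $c_\star>0$, depending on $\eta$, such that for all $\Om\in\OO$
\begin{equation}\label{cal}
-\int_E(y_\Om-z)+\eta\big(|\Om|-|\Os|\big)\ge c_\star\big(\|y_\Om-z\|_{L^2(E)}+|\Om\triangle\Os|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $y:=y_\Om$ and $u:=y-Y$. By \eqref{f} and \eqref{Yprop}, every $\phi\in H_0^1(\Om)$ satisfies
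\begin{equation}\label{diff}
\int_D\nabla u\cdot\nabla\phi+\int_D\big(\beta(Y+u)-\beta(Y)\big)\phi+\int_{D'}d^{-1/4}\phi=\eta\int_\Gamma\sqrt n\,\phi .
\end{equation}
Any $\phi\in H^1(D)$ with $0\le\phi\le \mathrm{const}\cdot y^+$ belongs to $H_0^1(\Om)$ and may be used here.

(I) \textit{The test function.} Define $v\in H_0^1(D)$ by $\int_D\nabla v\cdot\nabla\phi=\int_\Gamma\sqrt n\,\phi$ for all $\phi\in H^1_0(D)$. The logarithmic bound for the Green function of $D$ gives $0\le v\le C$. Testing \eqref{diff} with $(u-\eta v)^+\le y^+$ shows that $u\le\eta v$. Now set
\[
\varphi:=\Big(q+\frac u{\eta n}\Big)^+ .
\]
Then $\varphi\le q+v/n\le M$, where $M$ is independent of $\eta$, $\zeta$ and $\Om$. Since $Y\ge\eta nq$, we also have $\varphi\le y^+/(\eta n)$. Hence $\varphi\in H_0^1(\Om)$ and $U\subset\Om$. The function $\tu=\eta nw$ equals $\max(u,-\eta nq)$. In particular, $\tu\ge u$ in $D$ and $\tu=u$ in $U$.

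(II) \textit{An estimate in $L^1$.} We take $\phi=\varphi$ in \eqref{diff}. There we may replace $u$ by $\tu$, because $\varphi$ and $\nabla\varphi$ vanish a.e.\ outside $U$. We also test the equation for $q$ with $\tu$. Since $\tu\,|\nabla q|=\eta\sqrt n\,\varphi$ on $\Gamma$, this gives
\[
\int_\Os\nabla\tu\cdot\nabla q+\zeta\tu q=\int_E\tu-\eta\int_\Gamma\sqrt n\,\varphi .
\]
Subtracting the two identities and using $\varphi=q+w$, we arrive at
\[
-\int_E\tu=\eta Q+\int_\Os qR+\int_D\big(\beta(Y+\tu)-\beta(Y)\big)w+\int_{D'}d^{-1/4}\varphi .
\]
The third term on the right is non-negative by monotonicity. Lemmas \ref{lem:weight} and \ref{lem:rem}, together with $u\le\tu$ and $U\subset\Om$, imply
\[
-\int_Eu\ge\eta|\Os\setminus\Om|-\eta\int_{\Om\cap D'}\ell+(c\eta-C\eta^{3/2})S+c\int_P|\tu|+(1-C_M\eta)\int_{D'}d^{-1/4}\varphi .
\]
We fix $\eta\le\eta_M$ with $C\eta^{1/2}\le c/2$ and $C_M\eta\le1$. For the rest of the proof, constants may depend on $\eta$, but not on $\Om$. We add $\eta(|\Om|-|\Os|)$ and use $1-\ell\ge cd$ and \eqref{S}. The result is
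\begin{equation}\label{L1}
-\int_Eu+\eta\big(|\Om|-|\Os|\big)\ge c\Big(\|\tu\|_{L^1(P)}+S+\int_{\Om\triangle\Os}d\Big).
\end{equation}
Since $|\{d<t\}\cap D|\le Ct$, the last integral is at least $c|\Om\triangle\Os|^2$.

(III) \textit{From $L^1(P)$ to $L^2(E)$.} It remains to show that
\begin{equation}\label{L2}
\|u\|_{L^2(E)}\le C\big(\|\tu\|_{L^1(P)}+S\big).
\end{equation}
In $\Om\cap P$ we have $\Delta u=\beta(z+u)-\beta(z)$, so $|u|$ is subharmonic there by Kato's inequality. As $\Om$ need not contain $P$, we truncate. Let
\[
a:=\min_{\bar P}\eta nq\in(0,z),\qquad\Phi(t):=\int_0^t(1-s/a)^+\,ds,\qquad T:=\Phi(|u|).
\]
In $P$ we have $T\le\min(|u|,a)\le|\tu|$, and $|u|\le CT$ by \eqref{apriori}.

The continuous function $|u|$ equals $z>a$ in $P\setminus\Om$. So for $0\le\xi\in C_c^\infty(P)$, the function $\xi\Phi'(|u|)$ has compact support in $\Om\cap P$. Testing the inequality $-\Delta|u|\le0$ with it gives
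\[
-\Delta T\le m:=a^{-1}\chi_{P\cap\{|u|<a\}}|\nabla u|^2\qquad\text{in }\mathcal D'(P).
\]
The set $P\cap\{|u|<a\}$ lies in $U$, where $u=\eta nw$, and $\nabla n$ is bounded in $P$. Hence $\|m\|_{L^1(P)}\le CS$.

Let $N:=-\frac1{2\pi}\log|\cdot|*m$. Then $\|N\|_{L^2(P)}\le C\|m\|_{L^1(P)}$, and $T-N$ is subharmonic in $P$. Since $\bar E\subset P$, the mean value inequality gives $0\le T\le N+C\|T-N\|_{L^1(P)}$ a.e.\ in $E$. This proves \eqref{L2}. Combining \eqref{L1} and \eqref{L2} yields \eqref{cal}.
\end{proof}

\section{Characterization of locking}\label{sec:main}

Recall that a function is semiconvex if it becomes convex after adding $Cs^2$ for some $C$. The hypothesis of the next theorem holds for every piecewise $C^{1,1}$ function. It is also implied by \cite[Assumption 2.13]{B3}.

\begin{theorem}[Locking]\label{thm:main}
Suppose that near each point of $\NN$, either $\beta$ or $-\beta$ is semiconvex. Then the following are equivalent.
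\begin{itemize}
\item[(a)] There are $f\in L^2(D)$ and $\alpha>0$ for which some shape is locked.
\item[(b)] There is $z\in\R$ with $z\,(\beta'_+(z)-\beta'_-(z))>0$.
\item[(c)] For every $\Os\in\OO_0$ there is $f\in L^2(D)$ such that $\Os$ is locked for every $\alpha>0$.
\end{itemize}
More precisely, let $z$ be as in \textup{(b)} and let $\Os\in\OO_0$. Then there are $f\in L^2(D)$, $k\in\R$ and $r,c>0$ such that $y_\Os=z$ in $E$ and
\begin{equation}\label{growth}
J(\Om)-J(\Os)\ge c\,\alpha\big(\|y_\Om-y_\Os\|_{L^2(E)}+|\Om\triangle\Os|^2\big)\qquad\forall\,\Om\in\OO
\end{equation}
whenever $\alpha>0$ and $\|y_d-z-\alpha k\|_{L^2(E)}\le\alpha r$. For all these data, $\Os$ is the unique solution of \eqref{P}.
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Proposition \ref{prop:nec}.

Assume (b). Replacing $(\beta,f,y_d)$ by $(-\beta(-\,\cdot\,),-f,-y_d)$ reverses the sign of all states and leaves $J$ unchanged. It also preserves (b), with $-z$ in place of $z$. So we may suppose $z>0$. Then $[\beta'](z)>0$, and $-\beta$ cannot be semiconvex near $z$. Hence Assumption \ref{ass:z} holds.

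Take $\eta$, $f$ and $c_\star$ from Proposition \ref{prop:cal}, and put $k:=1/(2\eta)$ and $r:=c_\star/(4\eta)$. For $y_d=z+\alpha k+h$ and $u:=y_\Om-z$,
\[
J(\Om)-J(\Os)=\|u\|^2_{L^2(E)}+\frac\alpha\eta\Big(-\int_Eu+\eta\big(|\Om|-|\Os|\big)\Big)-2\int_Ehu .
\]
If $\|h\|_{L^2(E)}\le\alpha r$, then \eqref{cal} gives \eqref{growth} with $c=c_\star/(2\eta)$. This implies (c). Uniqueness follows because two $C^2$ domains that agree up to a null set are equal.
\end{proof}

The adjoint equation for \eqref{P} in \cite{B3} reads
\begin{equation}\label{adj}
-\Delta p+\zeta p=2\chi_E(y_\Os-y_d)\ \text{ in }\Os,\qquad p=0\ \text{ on }\partial\Os,
\end{equation}
where $\zeta$ is a measurable selection of the Clarke subdifferential of $\beta$ along $y_\Os$. For convex kinks, strong stationarity requires in addition that $p\le0$ on the plateau. This condition is necessary for distributed control \cite{CCMW} and, under suitable assumptions, for the fixed-domain approximations of \eqref{P} \cite{B2}. In \cite{B3}, a sign of $p$ is deduced from an order relation between $f$ and $y_d$. The next result shows that some hypothesis on the data is needed, even for $\beta(s)=\max(0,s-1)$.

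\begin{corollary}[Failure of strong stationarity]
Let $z$, $\Os$ and $f$ be as in the last part of Theorem \ref{thm:main}, and let $\alpha>0$. There is a non-empty open set of desired states for which $\Os$ is the unique solution of \eqref{P} and, for every Clarke selection $\zeta$, the solution $p$ of \eqref{adj} takes both signs in $E\subset A_\Os$.
\end{corollary}

\begin{proof}
Consider $y_d=z+\alpha k+\Delta\psi+h$ with $\psi\in C_c^\infty(E)$ and $h\in L^2(E)$. For any $\Om\in\OO$, the function $u=y_\Om-z$ satisfies $|\Delta u|\le C|u|$ in $E$, with $C$ independent of $\Om$. Thus
\[
\Big|\int_E(\Delta\psi+h)\,u\Big|\le\big(C\|\psi\|_{L^2(E)}+\|h\|_{L^2(E)}\big)\|u\|_{L^2(E)} .
\]
By \eqref{growth} for the desired state $z+\alpha k$, there is $\varepsilon>0$ such that $\Os$ remains the unique minimizer whenever $\|\psi\|_{L^2(E)},\|h\|_{L^2(E)}<\varepsilon$. Moreover,
\[
(-\Delta+\zeta)(p-2\psi)=-2\zeta\psi-2\chi_E(\alpha k+h).
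\]
All Clarke selections are non-negative and uniformly bounded. Hence $\|p-2\psi\|_{L^\infty(\Os)}\le C_3$, with $C_3$ independent of $\zeta$ and of such $\psi$ and $h$. Fix $\psi$ with $\|\psi\|_{L^2(E)}<\varepsilon$, $\max\psi>C_3$ and $\min\psi<-C_3$, and let $h$ range over the open ball of radius $\varepsilon$.
\end{proof}

\begin{remark}
Under the sign condition of Theorem \ref{thm:count}(iii), classical shape calculus applies at all but countably many shapes. Theorem \ref{thm:main} shows that, for general $f$, singular optimal shapes still cannot be excluded by assuming that $(y_d,\alpha)$ is generic. The right-hand side \eqref{f} is tailored to $\Os$. It is unbounded, and $f-\beta(0)$ changes sign. We have not determined which shapes can be locked when $f$ is required to be smooth or to satisfy a sign condition. The necessary conditions of Proposition \ref{prop:nec} hold for every $f\in L^2(D)$.
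\end{remark}

\end{document}
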